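# Nearest Neighbor Sampling Outside the Source Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor sampling corrects a covariate shift by giving each target point the label of one of its $k$ nearest source points. When the target lies in the source support, the variance is of order $1/n$ for every $k$, and $k=1$ is the best choice. We ask what happens when part of the target lies outside. For every bounded source density on $\mathbb R^d$, whatever the shape of its support, the variance is then at least of order $n^{-1}(n/k)^{2/(d+1)}$. Smooth supports attain this order, while corners can prevent the variance from vanishing at fixed $k$. The sampler estimates a projected mean, for which we find the exact order of its worst-case error. For regression functions of smoothness $\alpha\in\{1,2\}$, the choice $k=1$ is best if and only if $d\ge 2\alpha+1$, and it is then minimax up to a subpolynomial factor. We also determine how far the target can be translated before the parametric variance is lost, and we prove a central limit theorem.

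## 1 Introduction

Under covariate shift, the source and the target share the conditional distribution of the label, but their covariate distributions $P_X$ and $Q_X$ differ. Portier, Truquet and Yamane (2023) proposed to label each target point by drawing one of its $k$ nearest neighbors in a source sample of size $n$. They showed that averages over the generated sample have bias of order $(k/n)^{1/d}$, while the source sample contributes a variance of order $1/n$. Since this order does not depend on $k$, no tuning is needed and one can take $k=1$.

Their analysis assumes that $Q_X$ is carried by the support of $P_X$. This is easily violated, since any translation of a compactly supported distribution moves some mass outside. Importance weights do not exist in that case. The sampler, however, remains well defined and returns an answer. What does it estimate, does its variance remain parametric, and is $k=1$ still the right choice? To our knowledge, these questions have not been studied.

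A flat boundary suggests the answer. A ball centered outside the support meets it in a cap of some depth $s$ and of width $\sqrt s$. The cap contains $k$ source points when $s^{(d+1)/2}\approx k/n$. All outside points therefore take their labels from a layer containing about $ns$ observations, and the variance should be $1/(ns)$. Our first theorem shows that no support, however irregular, does better.

The contributions are as follows.

(i) For any bounded source density and any target with mass outside the support, the variance is at least of order $n^{-1}(n/k)^{2/(d+1)}$.

(ii) This order is exact when the support satisfies an interior ball condition. For a cube translated in $l$ coordinates, the order is $k^{-1}(k/n)^{(d-l)/(d+l)}$.

(iii) We identify the limit of the estimator, the exact order of its worst-case error, and the best $k$.

(iv) In the dimensions where $k=1$ is best, no estimator improves on it by a polynomial factor.

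Section 2 states the problem and Section 3 recalls the sampler. Section 4 contains the main results, which Section 5 applies to small shifts and to confidence intervals. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2 Problem setup

Let $d\ge2$. We write $B(x,r)$ for the closed Euclidean ball and $|A|$ for Lebesgue measure.

**Definition 1 (Source and target samples).** The source sample $(X_i,Y_i)_{i=1}^n$ is i.i.d. with distribution $P_{Y|X}P_X$, where $P_X$ has a density $p$ and support $S_X\subset\mathbb R^d$. The target sample $(X_j^*)_{j=1}^m$ is i.i.d. with distribution $Q_X$ and independent of the source sample. We allow $Q_X(S_X)<1$.

Let $\delta(x)$ be the distance from $x$ to $S_X$, and let $\pi(x)$ be a nearest point of $S_X$. The function
$$\phi(x)=\max_{z\in S_X}\{\langle z,x\rangle-\|z\|^2/2\}=\{\|x\|^2-\delta(x)^2\}/2$$
is convex, and every nearest point is a subgradient at $x$. Hence $\pi(x)$ is unique and equals $\nabla\phi(x)$ for Lebesgue-almost every $x$.

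Given a function $h$, set $g(x,z)=\mathbb E[h(x,Y)\mid X=z]$. Our assumptions will make $g$ continuous in $z$, so its boundary values are well defined.

**Definition 2 (Projected mean).** When $Q_X$ has a density, the projected mean of $h$ is
$$Q^\pi(h)=\int g(x,\pi(x))\,Q_X(dx).$$

If $Q_X(S_X)=1$, this is the target mean $Q(h)=\int g(x,x)\,Q_X(dx)$. Otherwise the data do not identify $Q(h)$. If $g(x,\cdot)$ is $L$-Lipschitz on $\mathbb R^d$, the two means differ by at most $L\int\delta\,dQ_X$.

## 3 The sampler and its weights

For $1\le k\le n$, let $N_k(x)$ be the set of indices of the $k$ source covariates nearest to $x$, and let $\hat\tau(x)$ be the largest of their distances to $x$. For each $x$, ties have probability zero.

The sampler draws $I_j$ uniformly from $N_k(X_j^*)$, independently over $j$, and returns
$$\hat Q^*(h)=\frac1m\sum_{j=1}^m h(X_j^*,Y_{I_j}).$$
Its conditional expectation given the source sample is denoted by $\hat Q(h)$. The share of the target labeled by observation $i$ is
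$$W_i=k^{-1}Q_X\{x: i\in N_k(x)\}.$$
We study
$$\mathcal V_{n,k}=\mathbb E\sum_{i=1}^nW_i^2 ,$$
which is the probability that two target points receive their labels from the same observation. Since $\sum_iW_i=1$ and $W_i\le1/k$, we always have $1/n\le\sum_i W_i^2\le1/k$.

## 4 Theoretical analysis

We use the following conditions on the covariates.

- **(X1)** The source density satisfies $p\le U$.
- **(X2)** $S_X\subset B(0,R)$ and $p\ge b>0$ on $S_X$. Every point of $S_X$ lies on the boundary of a ball of radius $\rho$ contained in $S_X$.
- **(X3)** $Q_X$ has a density $q\le U$ that vanishes outside $B(0,R)$.
- **(X4)** $\int|q(x+v)-q(x)|\,dx\le L\|v\|$ for all $v$.

The ball condition in (X2) holds for any compact union of balls of radius $2\rho$, and hence for bounded domains with $C^2$ boundary. Convexity is not required. Condition (X4) says that $q$ has bounded variation, which allows jumps.

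The conditions on $h$ are required for $x\in B(0,R)$.

- **(H1)** $|g(x,z)|\le L$ and $\operatorname{Var}(h(x,Y)\mid X=z)\le\sigma_+^2$ for $z\in S_X$.
- **(H2)** $g(x,\cdot)$ is $L$-Lipschitz on $S_X$.
- **(H3)** $g$ extends to $B(0,R)^2$, with $\nabla_zg$ bounded by $L$ and $L$-Lipschitz in $(x,z)$.

*Smoothness $\alpha=1$* means (H2), and *smoothness $\alpha=2$* means (H3) together with (X4). Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d$ and on the constants in the assumptions.

### 4.1 The decomposition of the error

We center the decomposition of Portier et al. (2023) at the projected mean:
$$\hat Q^*(h)-Q^\pi(h)=(\hat Q^*-\hat Q)(h)+S_h+B_h,\tag{1}$$
where
$$S_h=\int\frac1k\sum_{i\in N_k(x)}\{h(x,Y_i)-g(x,X_i)\}\,Q_X(dx),$$
$$B_h=\int\frac1k\sum_{i\in N_k(x)}\{g(x,X_i)-g(x,\pi(x))\}\,Q_X(dx).$$

The first term of (1) is centered given the source sample. The term $S_h$ is centered given the source covariates, and $B_h$ is a function of these covariates. The three terms are therefore orthogonal. Given the source covariates, $S_h$ is a sum of $n$ independent variables, so (H1) and Minkowski's inequality yield
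$$\mathbb E\,|(\hat Q^*-\hat Q)(h)|^2\le(\sigma_+^2+L^2)/m,\qquad \mathbb E S_h^2\le\sigma_+^2\mathcal V_{n,k}.\tag{2}$$
Conversely, if $h$ depends only on $y$ and $\operatorname{Var}(h(Y)\mid X)\ge\sigma_-^2$, then $\operatorname{Var}\hat Q^*(h)\ge\sigma_-^2\mathcal V_{n,k}$. Lower bounds on $\mathcal V_{n,k}$ thus apply whichever quantity one intends to estimate.

### 4.2 The variance term

The first result makes no assumption on the shape of $S_X$ or on the regularity of $Q_X$. The results of this subsection are proved in Appendix B.

**Theorem 1.** *Suppose that (X1) holds and $Q_X(S_X)<1$. For every $\gamma\in(0,1)$ there is $c=c(P_X,Q_X,\gamma)>0$ such that, for all $1\le k\le n$, with probability at least $1-\gamma$,*
$$\sum_{i=1}^nW_i^2\ge\frac cn\Big(\frac nk\Big)^{2/(d+1)}.$$
*In particular, $\mathcal V_{n,k}$ satisfies a lower bound of the same order.*

The matching upper bound also records how far the target extends.

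**Theorem 2.** *Suppose that (X1)–(X3) hold and that $\delta(x)\le\varepsilon$ for $Q_X$-almost every $x$. Then, for all $1\le k\le n$,*
$$\mathcal V_{n,k}\le\frac Cn\Big\{1+Q_X(S_X^c)\Big(\frac{\varepsilon^dn}{k}\Big)^{2/(d+1)}\Big\}.$$

**Notes.** (i) For fixed distributions satisfying (X1)–(X3), only two orders are possible. The order is $1/n$ if $Q_X(S_X)=1$, and $n^{-1}(n/k)^{2/(d+1)}$ otherwise. In the plane with $k=1$, any positive mass outside the support changes $1/n$ into $n^{-1/3}$.

(ii) Some condition like (X1) is needed in Theorem 1. If $P_X$ and $Q_X$ are uniform on two concentric spheres, the proof of Lemma 1(b) applies with $\psi(u)=u$ and gives $\mathcal V_{n,k}\le2/n$.

Without the ball condition, the variance can be larger. The cube, which is the source support in the synthetic experiments of Portier et al. (2023), exhibits a whole range of rates.

**Proposition 1.** *Let $P_X$ be uniform on $[0,1]^d$ and $Q_X$ uniform on $v+[0,1]^d$, where $v$ has exactly $l$ nonzero coordinates, $0\le l\le d$. Then, with constants depending on $d$ and $v$,*
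$$\mathcal V_{n,k}\asymp\frac1k\Big(\frac kn\Big)^{(d-l)/(d+l)}.$$

For $l=d$ and fixed $k$, the variance does not vanish. The next result characterizes this failure for the source distributions considered by Portier et al. (2023).

**Proposition 2.** *Suppose that (X1) holds, that $S_X$ is compact, and that $P_X(B(z,r))\ge c_0r^d$ for $z\in S_X$ and $r\le1$, where $c_0>0$. Let $Q_X$ have a density and let $k/n\to0$. If the distribution of $\pi(X_1^*)$ has no atom, then $k\mathcal V_{n,k}\to0$. Otherwise, $\liminf k\mathcal V_{n,k}>0$.*

### 4.3 The bias term

The following bounds are proved in Appendix C.

**Proposition 3.** *Under (X1)–(X3) and smoothness $\alpha\in\{1,2\}$,*
$$\mathbb E B_h^2\le C(k/n)^{2\alpha/(d+1)}.$$

**Notes.** The neighbors of an outside point typically lie at distance $(k/n)^{1/(d+1)}$ from its projection. For $\alpha=2$ these displacements cancel to first order, even if the source density is discontinuous. The reason is that the barycenter of the neighbors is the gradient of a convex function close to $\phi$, which permits an integration by parts against $q$.

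### 4.4 The global error and the choice of $k$

The results of this subsection are proved in Appendix D.

**Theorem 3.** *Under (X1)–(X3), (H1) and smoothness $\alpha\in\{1,2\}$, for all $m\ge1$ and $1\le k\le n$,*
$$\mathbb E\,|\hat Q^*(h)-Q^\pi(h)|^2\le C\Big\{\frac1m+\frac1n\Big(\frac nk\Big)^{2/(d+1)}+\Big(\frac kn\Big)^{2\alpha/(d+1)}\Big\}.$$
*For each $d$ and $\alpha$, there is one model satisfying these assumptions in which the left side is at least $c$ times the sum of the last two terms, for all $m$, $n$ and $k$.*

**Notes.** Take $m\ge n$. Minimizing over $k$ gives the following orders for the worst-case mean square error.

| Dimension | Error with $k=1$ | Best $k$ | Error with the best $k$ |
|---|---|---|---|
| $d<2\alpha+1$ | $n^{-(d-1)/(d+1)}$ | $n^{(2\alpha+1-d)/(2\alpha+2)}$ | $n^{-\alpha/(\alpha+1)}$ |
| $d\ge2\alpha+1$ | $n^{-2\alpha/(d+1)}$ | $1$ | $n^{-2\alpha/(d+1)}$ |

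For $\alpha=2$, the best $k$ is of order $n^{1/2}$, $n^{1/3}$ and $n^{1/6}$ in dimensions $2$, $3$ and $4$. The choice $k=1$ thus loses a polynomial factor in these dimensions.

In higher dimensions, $k=1$ is nearly optimal among all procedures.

**Theorem 4.** *For each $d\ge2$ and $\alpha\in\{1,2\}$, there are constants in the assumptions and a triple $(Q_X,P_{Y|X},h)$ satisfying (X3), (H1) and smoothness $\alpha$ such that, for all large $n$ and all $m$,*
$$\inf_{\hat\theta}\ \sup_{P_X}\ \mathbb E\,|\hat\theta-Q^\pi(h)|^2\ge n^{-2\alpha/(d+1)}\exp(-C\sqrt{\log n}).$$
*The supremum is over the distributions satisfying (X1) and (X2). The infimum is over all estimators, including those that know $Q_X$ and $P_{Y|X}$.*

## 5 Applications

Both results of this section are proved in Appendix E.

### 5.1 Small shifts

We first let the target leave the support gradually.

**Corollary 1.** *Suppose that (X1) and (X2) hold and that $S_X$ is convex. Let $Q_X$ be the distribution of $X_1+\varepsilon e$, where $\|e\|=1$. Uniformly in $0\le\varepsilon\le1$ and $1\le k\le n$,*
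$$n\mathcal V_{n,k}\asymp1+\varepsilon^{(3d+1)/(d+1)}(n/k)^{2/(d+1)}.$$
*In particular, the variance term is parametric if and only if $\varepsilon=O\big((k/n)^{2/(3d+1)}\big)$.*

**Notes.** The critical shift is much larger than the neighbor radius $(k/n)^{1/d}$ inside the support. The result also matters for the true mean. If $g(x,\cdot)$ is Lipschitz on $\mathbb R^d$, then $|Q(h)-Q^\pi(h)|=O(\varepsilon^2)$. For $d=2$, $k=1$ and $\varepsilon=n^{-1/4}$, the squared extrapolation error is $O(1/n)$, whereas $\mathcal V_{n,1}\asymp n^{-11/12}$. The variance therefore destroys the parametric rate before extrapolation does.

### 5.2 Confidence intervals

Let $\hat W_i$ be the fraction of indices $j$ with $I_j=i$, and set $\sigma^2(z)=\operatorname{Var}(h(Y)\mid X=z)$.

**Theorem 5.** *Suppose that the assumptions of Theorem 3 hold, with $Q_X(S_X)<1$ and $h$ depending only on $y$. Suppose also that $\sigma^2$ is bounded away from zero and that $\mathbb E[|h(Y)|^3\mid X]$ is bounded. If $d<2\alpha+1$, $k=o(n^{(2\alpha+1-d)/(2\alpha+2)})$ and $m\ge n$, then*
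$$\frac{\hat Q^*(h)-Q^\pi(h)}{\big\{\sum_i\hat W_i^2\sigma^2(X_i)\big\}^{1/2}}\leadsto\mathcal N(0,1).$$
*The denominator is of exact order $n^{-1/2}(n/k)^{1/(d+1)}$ in probability.*

**Notes.** The normalization is of the type used by Abadie and Imbens (2006), and it requires no knowledge of the support. The function $\sigma^2$ may be replaced by any uniformly consistent estimate. For $k=1$ and $\alpha=2$, the theorem gives valid intervals for the projected mean when $d\le4$, with length of order $n^{-(d-1)/(2d+2)}$.

## 6 Related work

**Matching inside the support.** The closest work is Portier et al. (2023), from which we take the sampler and the form of (1). The parametric variance of matching estimators goes back to Abadie and Imbens (2006). Lin, Ding and Han (2023) treat diverging $k$, and Chen and Han (2024) compute the limiting variance for fixed $k$. Viel, Truquet and Yamane (2025) bound the bias by $(k/n)^{2/d}$ under second-order smoothness, a Lipschitz source density and a boundary condition. Sharpnack (2019) proves consistency with unbounded density ratios.

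The most general rates we know are those of Viel (2026), who allows unbounded supports and vanishing densities, and obtains variances slower than $1/n$ when transfer is poor. His conditions require positive source mass in all small balls around almost every target point. All these works therefore keep the target inside the source support.

**Lack of overlap.** Weak overlap can make treatment effects irregular (Khan and Tamer, 2010), and trimming is a common response (Crump et al., 2009). Armstrong and Kolesár (2021) condition on the covariates and use Lipschitz bounds to build intervals that remain valid without overlap. Our results instead describe the random weights and the limit of the unmodified sampler.

**Random polytopes and support estimation.** The exponent $(d-1)/(d+1)$ is classical for the number of vertices of a random polytope in a smooth convex body (Rényi and Sulanke, 1963; Bárány and Larman, 1988). The rate $n^{-2/(d+1)}$ is familiar from support estimation (Mammen and Tsybakov, 1995). Lemma 2 is an analogue, for unions of balls, of the approximation of convex bodies in Dudley (1974). It is what allows Theorem 1 to dispense with convexity, smoothness and lower bounds on the density.

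**Proof techniques.** Ordering target points by ball mass, as in Lemma 1(b), appears in Devroye et al. (2017). The convex potentials of Appendix C come from Chazal, Cohen-Steiner and Mérigot (2010, 2011), and Lemma 5 is a variant of their stability estimate for projections. The moment matching in Theorem 4 follows Lepski, Nemirovski and Spokoiny (1999) and the support-size lower bound of Wu and Yang (2019).

## 7 Conclusion

For a bounded source density and a fixed target, the nearest neighbor sampler can have parametric variance only if the target stays in the source support. Once it leaves, labels come from a thin boundary layer and the limit is a projected mean. The choice $k=1$ becomes suboptimal in low dimensions, while remaining nearly minimax in high dimensions.

We have not determined the minimax rate for $d<2\alpha+1$, nor whether the subpolynomial factor in Theorem 4 is necessary. The limiting constant of the variance is also left open.

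## A Preliminary results

Throughout the appendices, set
$$t=k/n,\qquad F(x,z)=P_X\big(B(x,\|x-z\|)\big),\qquad T(x)=P_X\big(B(x,\hat\tau(x))\big).$$
For fixed $x$, the variables $F(x,X_i)$ are i.i.d. uniform and $T(x)$ is their $k$th order statistic. Thus $T(x)$ has the law of a $\mathrm{Beta}(k,n+1-k)$ variable $T$, and $F(x,X_i)\le T(x)$ for $i\in N_k(x)$. For integers $j$, we have $\mathbb ET^j=\prod_{i<j}\frac{k+i}{n+1+i}\le j!\,t^j$. Markov's and Jensen's inequalities give, for all real $\lambda,a>0$,
$$\mathbb P(T\ge\lambda t)\le1/\lambda,\qquad\mathbb ET^a\le C_at^a.\tag{3}$$

The first lemma reduces bounds on the weights to deterministic questions about $F$.

**Lemma 1.** *(a) Let $\lambda\ge4$. Let $A,G$ be Borel sets such that $x\in A$, $z\in S_X$ and $F(x,z)<\lambda t$ imply $z\in G$. With probability at least $1-3/\lambda$,*
$$\sum_iW_i^2\ge\frac{Q_X(A)^2}{4\lambda nP_X(G)}.$$
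*(b) Let $W_i(\mu)$ denote the weights computed with a finite measure $\mu$ in place of $Q_X$. Suppose that $\mu\{x:F(x,z)\le u\}\le\psi(u)$ for all $z\in S_X$ and $u\in[0,1]$, with $\psi$ nondecreasing. For $j\in\{2,3\}$,*
$$\mathbb E\sum_iW_i(\mu)^j\le j\,k^{1-j}\mu(\mathbb R^d)\,\mathbb E\,\psi(T)^{j-1}.$$

*Proof.* (a) By (3) and Markov's inequality, $Q_X\{x\in A:T(x)\ge\lambda t\}\le Q_X(A)/2$ with probability at least $1-2/\lambda$. All neighbors of the remaining points of $A$ lie in $G$, so $\sum_{i:X_i\in G}W_i\ge Q_X(A)/2$. With probability at least $1-1/\lambda$, at most $\lambda nP_X(G)$ source points lie in $G$. The Cauchy–Schwarz inequality concludes.

(b) Write $\{kW_i(\mu)\}^j$ as an integral over $j$ points, and single out one that maximizes $F(\cdot,X_i)$. This gives
$$\{kW_i(\mu)\}^j\le j\int 1_{i\in N_k(x)}\,\psi(F(x,X_i))^{j-1}\mu(dx)\le j\int 1_{i\in N_k(x)}\,\psi(T(x))^{j-1}\mu(dx).$$
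Sum over $i$ and take expectations. ∎

The next lemma is the geometric core of Theorem 1. It shows that a union of large balls of small mass has small mass.

**Lemma 2.** *Assume (X1), and let $K\ge1$ and $\varepsilon,u>0$. Let $G$ be any union of open balls with centers in $B(o,\varepsilon/2)$, radii in $[\varepsilon,K\varepsilon]$, and $P_X$-measure at most $u$ each. Then*
$$P_X(G)\le C(d,K)\,U\varepsilon^d\Big(\frac{u}{U\varepsilon^d}\Big)^{2/(d+1)}.$$

*Proof.* After translating and rescaling, we may take $o=0$ and $\varepsilon=1$, and replace $P_X$ by a measure $\mu$ with density at most $1$. Each ball then has measure at most $u'=u/(U\varepsilon^d)$. If $u'>1$, the bound $\mu(G)\le|B(0,K+1)|$ suffices, so suppose $u'\le1$. By Lindelöf's theorem and monotone convergence, we may assume that there are finitely many balls $B_j$, with centers $x_j$ and radii $r_j$.

Each ball contains the origin, and its radial function on the unit sphere is
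$$\varrho_j(\theta)=\langle x_j,\theta\rangle+\big(r_j^2-\|x_j\|^2+\langle x_j,\theta\rangle^2\big)^{1/2}.$$
Set $f_j=\varrho_j^d/d$ and $f=\max_jf_j$, and let $j(\theta)$ be the first index attaining the maximum at $\theta$. Since $r_j^2-\|x_j\|^2\ge3/4$, the formula extends $f_j$ to the unit ball with first and second derivatives bounded by $C(d,K)$.

For $0<\eta\le1$, let $D(\theta)$ be the set of unit vectors within distance $\eta$ of $\theta$. Its surface measure $\omega$ does not depend on $\theta$, and $\omega\ge c\eta^{d-1}$. By symmetry, the average of $\theta'-\theta$ over $\theta'\in D(\theta)$ is parallel to $\theta$ and has norm at most $\eta^2/2$. Taylor's formula therefore gives
$$\int_{D(\theta)}f_{j(\theta)}\ge\omega\{f(\theta)-C\eta^2\}.$$
Let $\Gamma(\theta)$ be the cone generated by $D(\theta)$. Bound the part of $G\cap\Gamma(\theta)$ outside $B_{j(\theta)}$ by its volume, computed in polar coordinates:
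$$\mu(G\cap\Gamma(\theta))\le u'+\int_{D(\theta)}(f-f_{j(\theta)})\le u'+\Big\{\int_{D(\theta)}f-\omega f(\theta)\Big\}+C\omega\eta^2.$$
Now integrate over $\theta$. By Fubini's theorem, the left side becomes $\omega\mu(G)$ and the term in braces integrates to zero. Hence $\mu(G)\le C(u'\eta^{1-d}+\eta^2)$. Take $\eta=(u')^{1/(d+1)}$. ∎

**Lemma 3.** *Assume (X1) and let $\lambda\ge4$. Let $A$ be a Borel set covered by $N$ balls of radius $\varepsilon/2$. Suppose that $P_X(B(x,\varepsilon))=0$ and $P_X(B(x,K\varepsilon))\ge\lambda t$ for all $x\in A$. With probability at least $1-3/\lambda$,*
$$\sum_iW_i^2\ge c(d,K,U,\lambda)\,\frac{Q_X(A)^2}{nN\varepsilon^d}\Big(\frac{\varepsilon^d}{t}\Big)^{2/(d+1)}.$$

*Proof.* For $x\in A$, choose $r(x)\in[\varepsilon,K\varepsilon]$ with $P_X(B(x,r(x)))=\lambda t$. Let $G$ be the union of the corresponding open balls. If $F(x,z)<\lambda t$, then $\|x-z\|<r(x)$, so Lemma 1(a) applies. Bound $P_X(G)$ by applying Lemma 2 to each of the $N$ groups of centers. ∎

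We next collect consequences of the ball condition. For $z\in S_X$, choose a unit vector $\nu_z$ with $B(z-\rho\nu_z,\rho)\subset S_X$. Define
$$\hat s(x)=\{\hat\tau(x)^2-\delta(x)^2\}/2.$$

**Lemma 4.** *Under (X2), the following hold for $z\in S_X$ and $x\in B(0,R)$.*

*(a) $P_X(B(z,r))\ge cr^d$ for $r\le2R$.*

*(b) If $x=z+re$ with $r>0$ and $\|e\|=1$, then $F(x,z)\ge cr^d\|e-\nu_z\|^{d+1}$.*

*(c) $\hat s(x)\le CT(x)^{2/(d+1)}$.*

*Proof.* (a) The set $S_X\cap B(z,r)$ contains a ball of radius $\min(r/2,\rho)$.

(b) Set $r_0=\min(r,\rho)\ge cr$ and $a=\|e-\nu_z\|/2$. The set $S_X\cap B(x,r)$ contains
$$B(z+r_0e,r_0)\cap B(z-r_0\nu_z,r_0).$$
The two centers are at distance $2r_0\sqrt{1-a^2}$. This lens therefore contains a cone whose base is a $(d-1)$-dimensional ball of radius $r_0a$ and whose height is $r_0(1-\sqrt{1-a^2})\ge r_0a^2/2$. Its volume is at least $cr_0^da^{d+1}$.

(c) Let $z=\pi(x)$ and $\nu=\nu_z$. Since $z$ is also the point of $B(z-\rho\nu,\rho)$ nearest to $x$, we have $x=z+\delta(x)\nu$. Consider the points $y=z-a\nu+w$, where $w\perp\nu$, $0\le a\le\rho$ and $\|w\|^2\le\rho a$. They lie in $B(z-\rho\nu,\rho)$ and satisfy
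$$\|x-y\|^2-\delta(x)^2\le2(\delta(x)+\rho)a.$$
They thus lie in $B(x,\hat\tau(x))$ when $a\le a_0:=\min\{\rho,\hat s(x)/(\delta(x)+\rho)\}$. These points fill a volume $ca_0^{(d+1)/2}$. Finally, $a_0\ge c\hat s(x)$ because $\hat s(x)\le2R^2$. ∎

For a convex function $\phi$, denote by $\partial_s\phi(x)$ the set of $w$ such that
$$\phi(y)\ge\phi(x)+\langle w,y-x\rangle-s\quad\text{for all }y.$$
At points of differentiability, set $\ell_s(x)=\sup\{\|w-\nabla\phi(x)\|:w\in\partial_s\phi(x)\}$.

**Lemma 5.** *If $\phi$ is convex and $R$-Lipschitz on $\mathbb R^d$, then*
$$\int_{B(0,R)}\ell_s(x)^2\,dx\le4d(2R)^ds.$$
*Moreover, $\ell_{\lambda s}\le\lambda\ell_s$ for $\lambda\ge1$.*

*Proof.* Let $f$ be the restriction of $\phi$ to a line parallel to a coordinate axis. The set $\partial_sf(y)$ is an interval in $[-R,R]$ containing $f'(y)$, so
$$\sup_{\beta\in\partial_sf(y)}|\beta-f'(y)|^2\le2\int_{\partial_sf(y)}|\beta-f'(y)|\,d\beta.$$
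For fixed $\beta$, the condition $\beta\in\partial_sf(y)$ says that the convex function $f(y)-\beta y$ is within $s$ of its infimum. Its total variation on this set of $y$ is at most $2s$. By Fubini's theorem, the right side of the display has integral at most $2\cdot2R\cdot2s=8Rs$ over $y\in\mathbb R$.

Each coordinate of a vector in $\partial_s\phi(x)$ is an $s$-subgradient of the corresponding restriction. Integrating over the lines that meet $[-R,R]^d$ and summing over the coordinates proves the first claim. For the second, if $w\in\partial_{\lambda s}\phi(x)$, then $\nabla\phi(x)+(w-\nabla\phi(x))/\lambda\in\partial_s\phi(x)$. ∎

## B Proofs of the results on the variance (Section 4.2)

### B.1 Proof of Theorem 1

Choose $o\notin S_X$ in the support of $Q_X$. Set $\varepsilon=\delta(o)/2$ and $A=B(o,\varepsilon/2)$. Then $Q_X(A)>0$ and $P_X(B(x,\varepsilon))=0$ for $x\in A$. Choose $K$ so that $P_X(B(x,K\varepsilon))\ge1/2$ for all $x\in A$, and let $\lambda=4/\gamma$.

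If $\lambda t\le1/2$, apply Lemma 3 with $N=1$. Otherwise $n/k<2\lambda$, and the bound $\sum_iW_i^2\ge1/n$ suffices. ∎

### B.2 Proof of Theorem 2

Let $\mu$ have a density bounded by $U$ and be carried by $B(0,R)\cap\{\delta\le\varepsilon\}$. Fix $z\in S_X$, and let $x$ be a point of this set with $F(x,z)\le u$.

If $\|x-z\|>\varepsilon$, the ball $B(x,\|x-z\|)$ contains $B(\pi(x),\|x-z\|-\varepsilon)$. Lemma 4(a) therefore gives
$$\|x-z\|\le r_1:=\varepsilon+Cu^{1/d}.$$
By Lemma 4(b), the directions allowed at distance $r$ from $z$ have surface measure at most $C(u/r^d)^{(d-1)/(d+1)}$. In polar coordinates around $z$,
$$\mu\{x:F(x,z)\le u\}\le C\int_0^{r_1}(ur)^{\frac{d-1}{d+1}}\,dr\le C\big(u+u^{\frac{d-1}{d+1}}\varepsilon^{\frac{2d}{d+1}}\big).$$
Lemma 1(b) and (3) now give, for $j\in\{2,3\}$,
$$\mathbb E\sum_iW_i(\mu)^j\le C\mu(\mathbb R^d)\Big[\frac1n\big\{1+(\varepsilon^d/t)^{2/(d+1)}\big\}\Big]^{j-1}.\tag{4}$$
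Apply (4) to the restriction of $Q_X$ to $S_X$, with $\varepsilon=0$, and to its restriction to $S_X^c$. The weights add, and $(a+a')^2\le2a^2+2a'^2$ concludes. ∎

### B.3 Proof of Proposition 1

By symmetry, suppose that the first $l$ coordinates of $v$ are positive. Write $x=(x^I,x^J)$ for the first $l$ and the last $d-l$ coordinates. Constants may depend on $v$.

**Upper bound.** The case $l=d$ follows from $\mathcal V_{n,k}\le1/k$. Let $l<d$, take $x$ in the target cube and $z$ in the source cube, and set $w=\|x^J-z^J\|$. Consider the points $y$ of the source cube with
$$\|y^J-x^J\|\le w/2,\qquad\|y^I-z^I\|\le c_1w^2.$$
For small $c_1$, they satisfy $\|x-y\|^2\le\|x^I-z^I\|^2+3w^2/4\le\|x-z\|^2$. Their volume is at least $cw^{d-l}w^{2l}$, so $F(x,z)\ge cw^{d+l}$. Lemma 1(b) thus applies with $\psi(u)=Cu^{(d-l)/(d+l)}$, and (3) gives the bound.

**Lower bound.** The case $l=0$ follows from $\mathcal V_{n,k}\ge1/n$. Let $l\ge1$, and choose $a>0$ such that the set $A$ of target points whose first $l$ coordinates exceed $1+a$ has positive measure. Let $D(z)=\sum_{i\le l}(1-z^{(i)})$, where $z^{(i)}$ is the $i$th coordinate. For $x\in A$ and $y,z$ in the source cube,
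$$\|x-z\|^2\ge\delta(x)^2+2aD(z),\qquad\|x-y\|^2\le\delta(x)^2+CD(y)+\|x^J-y^J\|^2.$$
Hence $B(x,\|x-z\|)$ contains all such $y$ with $CD(y)\le aD(z)$ and $\|x^J-y^J\|^2\le aD(z)$. It follows that $F(x,z)\ge cD(z)^{(d+l)/2}$.

Apply Lemma 1(a) with $\lambda=4$ and $G=\{D\le Ct^{2/(d+l)}\}$, for which $P_X(G)\le Ct^{2l/(d+l)}$. We obtain $\mathcal V_{n,k}\ge cn^{-1}t^{-2l/(d+l)}$, which is the stated order. ∎

### B.4 Proof of Proposition 2

We have
$$k\mathcal V_{n,k}=k^{-1}\,\mathbb E\,\#\big(N_k(X_1^*)\cap N_k(X_2^*)\big)\le\mathbb P\big(N_k(X_1^*)\cap N_k(X_2^*)\ne\emptyset\big).$$
For fixed $x$, (3) gives $T(x)\to0$, and hence $\hat\tau(x)\to\delta(x)$, in probability. If $\pi(x)$ is unique, compactness implies $\max_{i\in N_k(x)}\|X_i-\pi(x)\|\to0$ in probability. When there is no atom, $\pi(X_1^*)\ne\pi(X_2^*)$ almost surely, and dominated convergence proves the first claim.

Suppose now that $z$ is an atom. The set $\{x:\|x-z\|=\delta(x)\}$ is an intersection of half-spaces and has positive $Q_X$-measure. Its boundary is Lebesgue-null, so it contains a ball $B(o,2a)$ such that $A=B(o,a)$ has positive $Q_X$-measure. For $x\in A$ and $y\in S_X$,
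$$2a\|y-z\|\le\|x-y\|^2-\|x-z\|^2\le C\|y-z\|.$$
The left inequality holds because $z$ is a nearest point to $x+v$ whenever $\|v\|\le a$. The right one follows from boundedness.

Consequently, $B(x,\|x-y\|)$ contains $S_X\cap B(z,c\|y-z\|)$, and $F(x,y)\ge c\|y-z\|^d$. Lemma 1(a), with $\lambda=4$ and $G=B(z,Ct^{1/d})$, gives $\mathcal V_{n,k}\ge c/(nt)=c/k$. ∎

## C Proof of the result on the bias (Section 4.3)

Set $s=t^{2/(d+1)}$. Lemma 4(c) and (3) give
$$\sup_{x\in B(0,R)}\mathbb E\,\hat s(x)^4\le Cs^4.\tag{5}$$

**The displacement of the neighbors.** For $i\in N_k(x)$ and any $y$,
$$\phi(y)\ge\langle X_i,y\rangle-\|X_i\|^2/2\ge\phi(x)+\langle X_i,y-x\rangle-\hat s(x).$$
Thus $X_i\in\partial_{\hat s(x)}\phi(x)$. The function $\phi$ is $R$-Lipschitz, so Lemma 5 gives, for almost every $x$,
$$\|X_i-\pi(x)\|\le(1+\hat s(x)/s)\,\ell_s(x).$$
Define $M=\int\max_{i\in N_k(x)}\|X_i-\pi(x)\|^2\,Q_X(dx)$. Minkowski's inequality, (5), (X3) and Lemma 5 yield
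$$(\mathbb EM^2)^{1/2}\le C\int\ell_s^2\,dQ_X\le Cs.\tag{6}$$
For $\alpha=1$, we have $B_h^2\le L^2M$, and the result follows.

**The first-order term.** Let $\alpha=2$ and define
$$\phi_n(x)=\max_{\#I=k}\frac1k\sum_{i\in I}\{\langle X_i,x\rangle-\|X_i\|^2/2\}.$$
This function is convex and Lipschitz, and the maximum is attained at $I=N_k(x)$. Therefore $0\le\phi-\phi_n\le\hat s$ everywhere, and $\nabla\phi_n(x)=k^{-1}\sum_{i\in N_k(x)}X_i$ almost everywhere.

Set $H(x)=q(x)\nabla_zg(x,\pi(x))$. Taylor's formula gives
$$\Big|B_h-\int\langle H,\nabla(\phi_n-\phi)\rangle\,dx\Big|\le LM/2.\tag{7}$$

We check that $H$ has bounded variation. For $\|v\|\le1$,
$$\int_{B(0,R)}\|\nabla\phi(x+v)-\nabla\phi(x)\|\,dx\le C\|v\|.$$
Indeed, for smooth convex $\phi$ the left side is at most $\|v\|\int_{B(0,R+1)}\Delta\phi$, and the divergence theorem bounds this integral by a constant. The general case follows by mollification.

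Extend $\nabla_zg$ to all $x$ by projecting $x$ onto $B(0,R)$. This changes neither $H$ nor the bounds in (H3). Then
$$\|H(x+v)-H(x)\|\le L|q(x+v)-q(x)|+Lq(x)\{\|v\|+\|\pi(x+v)-\pi(x)\|\}.$$
By (X3) and (X4), the integral of the right side is at most $C\|v\|$. Hence $\operatorname{div}H$ is a deterministic signed measure, carried by $B(0,R)$ and of total variation at most $C$.

Integration by parts against the Lipschitz function $\phi_n-\phi$ gives
$$\Big|\int\langle H,\nabla(\phi_n-\phi)\rangle\,dx\Big|\le\int\hat s\;d|\operatorname{div}H|.$$
By Minkowski's inequality and (5), the right side has $L^2$ norm at most $Cs$. Together with (6) and (7), this proves $\mathbb EB_h^2\le Cs^2$. ∎

## D Proofs of the results on the global error (Section 4.4)

Both lower bounds use the following model. Write $z=(\bar z,z^{(d)})$ with $\bar z\in\mathbb R^{d-1}$. Let $S_0$ be the union of the closed unit balls centered in $[-3,3]^{d-1}\times\{-1\}$, so that
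$$[-3,3]^{d-1}\times[-2,0]\subset S_0\subset\{z^{(d)}\le0\}.$$
Let $Q_X$ be uniform on $[-1,1]^{d-1}\times[1,2]$. Let $Y=(\bar X,\xi)$, where $\xi$ is an independent random sign, and set
$$h(x,(y,\xi))=\|y-\bar x\|^\alpha+\xi,\qquad g(x,z)=\|\bar z-\bar x\|^\alpha.$$
Conditions (X3), (H1) and smoothness $\alpha$ hold with constants depending only on $d$.

### D.1 Proof of Theorem 3

The upper bound follows from (1), (2), Theorem 2 with $\varepsilon=2R$, and Proposition 3.

For the lower bound, let $P_X$ be uniform on $S_0$. Then $\pi(x)=(\bar x,0)$ and $Q^\pi(h)=0$. Moreover $S_h=\sum_iW_i\xi_i$, so Theorem 1 gives
$$\mathbb ES_h^2=\mathcal V_{n,k}\ge cn^{-1}t^{-2/(d+1)}.$$

Fix a target point $x$, let $Z$ be a uniformly chosen neighbor of $x$, and set $s=t^{2/(d+1)}$. For any Borel set $E$,
$$\mathbb P(Z\in E)\le k^{-1}\,\mathbb E\,\#\{i:X_i\in E\}=P_X(E)/t.$$
Since $x^{(d)}\ge1$, we have $|Z^{(d)}|\le\hat s(x)$. By Lemma 4(c) and (3), $|Z^{(d)}|\le C_1s$ with probability at least $3/4$. On the other hand,
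$$\mathbb P\big(|Z^{(d)}|\le C_1s,\ \|\bar Z-\bar x\|\le\eta\sqrt s\big)\le C\eta^{d-1}s^{(d+1)/2}/t=C\eta^{d-1}.$$
For a small constant $\eta$, this is at most $1/4$. Thus $\|\bar Z-\bar x\|>\eta\sqrt s$ with probability at least $1/2$, and $\mathbb EB_h\ge cs^{\alpha/2}$. The orthogonality in (1) concludes. ∎

### D.2 Proof of Theorem 4

**The supports.** Let $s>0$ be small. Place $N\asymp s^{-(d-1)/2}$ disjoint cubes of side $6\sqrt s$ in $[-1,1]^{d-1}$, with centers $y_j$. Let $D_j$ be the closed unit ball centered at $o_j=(y_j,s-1)$. The caps
$$E_j=D_j\setminus S_0=D_j\cap\{z^{(d)}>0\}$$
are disjoint and have a common volume $v\asymp s^{(d+1)/2}$. Let $E_j'\subset S_0$ be the cap $E_j$ translated downward by $1$.

For $\lambda\in(\{0\}\cup[1,2])^N$, define the density
$$p_\lambda=\frac{1_{S_0}+\sum_j\{\lambda_j1_{E_j}+(2-\lambda_j)1_{E_j'}\}}{|S_0|+2Nv}.$$
Its support is $S_0\cup\bigcup_{j:\lambda_j>0}D_j$, a union of unit balls. Conditions (X1) and (X2) hold with constants depending only on $d$.

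**The projected mean.** A target point $x$ is closer to $D_j$ than to $S_0$ exactly when
$$\|\bar x-y_j\|^2<s(2x^{(d)}+2-s).$$
The right side lies in $[3s,6s]$. These regions therefore lie above their respective cubes, and they are disjoint translates of each other.

If $\lambda_j>0$, a point $x$ of the $j$th region projects to $o_j+(x-o_j)/\|x-o_j\|$. Since $\|x-o_j\|\ge3/2$, this gives $g(x,\pi(x))\ge(\|\bar x-y_j\|/3)^\alpha$. At almost every other target point, $g(x,\pi(x))=0$. Consequently,
$$Q^\pi(h)=a\,\#\{j:\lambda_j>0\},$$
where $a$ does not depend on $\lambda$ and $Na\ge cs^{\alpha/2}$.

**Two priors.** Let $K=\lceil\sqrt{\log n}\rceil$ and $u_l=1+l/K$ for $0\le l\le K$. By Lagrange interpolation, every polynomial $f$ of degree at most $K$ satisfies $f(0)=\sum_lc_lf(u_l)$, where
$$\sum_l|c_l|\le\sum_l\frac{(2K)^K}{l!\,(K-l)!}=\frac{(4K)^K}{K!}\le(4e)^K.$$
Set $\Lambda=\sum_lc_l^+=1+\sum_lc_l^-$. Let $\mu_1$ give mass $c_l^+/\Lambda$ to $u_l$. Let $\mu_0$ give mass $c_l^-/\Lambda$ to $u_l$ and mass $1/\Lambda$ to $0$. These probability measures have the same first $K$ moments.

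Draw $\lambda$ from $\mu_0^{\otimes N}$ or from $\mu_1^{\otimes N}$. Under the second prior, $Q^\pi(h)=Na$. Under the first, Chebyshev's inequality gives
$$Q^\pi(h)\le Na-\Delta,\qquad\Delta=Na/(2\Lambda),$$
with probability at least $1-4\Lambda/N$.

**Indistinguishability.** Choose $s$ so that $3nv=e^{-2K}$. Then $N\asymp(ne^{2K})^{(d-1)/(d+1)}$, so $N\le n$ for large $n$ and $\Lambda/N\to0$.

Let $n_j$ be the number of source covariates in $E_j\cup E_j'$. The likelihood $\prod_ip_\lambda(X_i)$ is a polynomial of degree at most $n_j$ in $\lambda_j$. The two mixture densities therefore coincide on the event $\{\max_jn_j\le K\}$. Each set $E_j\cup E_j'$ has probability at most $3v$, so under either mixture
$$\mathbb P(\max_jn_j>K)\le N(3nv)^{K+1}\le ne^{-2K^2}\le1/n.$$
Given the source covariates, the labels and the target sample have a law that does not depend on $\lambda$. The two mixture laws of the full data are thus within total variation $1/n$.

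Any estimator defines a test between the priors by comparison with $Na-\Delta/2$. Its two error probabilities sum to at least $1-1/n$. For some $\lambda$, the estimation error is therefore at least $\Delta/2$ with probability at least $1/2-o(1)$. Finally,
$$\Delta\ge cs^{\alpha/2}(4e)^{-K}\ge n^{-\alpha/(d+1)}\exp(-C\sqrt{\log n}).\qquad∎$$

## E Proofs of the applications (Section 5)

### E.1 Proof of Corollary 1

Enlarge $R$ by one. Steiner's formula for convex bodies gives $|\{0<\delta\le r\}|\le C_2r$ for $r\le2$. Hence $Q_X(S_X^c)\le C\varepsilon$, and Theorem 2 gives the upper bound.

For the lower bound, consider the lines parallel to $e$ that pass within $\rho/2$ of the center of a fixed ball of radius $\rho$ in $S_X$. Each meets $S_X$ in a segment of length at least $\rho$. It follows that $|(S_X+\varepsilon e)\setminus S_X|\ge c_2\varepsilon$.

Choose $a\in(0,1)$ with $C_2a\le c_2/2$, and set
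$$A=\{x\in S_X+\varepsilon e:\delta(x)>a\varepsilon\}.$$
Then $Q_X(A)\ge c\varepsilon$. Take a maximal $a\varepsilon/2$-separated subset of $A$. The open balls of radius $a\varepsilon/4$ around its points are disjoint and lie in $\{0<\delta\le2\varepsilon\}$. Hence $A$ is covered by $N\le C\varepsilon^{1-d}$ balls of radius $a\varepsilon/2$.

For $x\in A$, we have $P_X(B(x,a\varepsilon))=0$, and Lemma 4(a) gives $P_X(B(x,2\varepsilon))\ge c_3\varepsilon^d$. If $4t\le c_3\varepsilon^d$, apply Lemma 3 with radius $a\varepsilon$, $K=2/a$ and $\lambda=4$:
$$n\mathcal V_{n,k}\ge c\,\varepsilon\,(\varepsilon^d/t)^{2/(d+1)}.$$
If $4t>c_3\varepsilon^d$, the right side is bounded. Since $n\mathcal V_{n,k}\ge1$ in both cases, the result follows. ∎

### E.2 Proof of Theorem 5

Set
$$w_n=n^{-1}t^{-2/(d+1)},\qquad v_n^2=\sum_iW_i^2\sigma^2(X_i).$$
By Theorems 1 and 2, both $v_n^2/w_n$ and $w_n/v_n^2$ are bounded in probability. Inequality (4), with $\mu=Q_X$ and $\varepsilon=2R$, gives $\mathbb E\sum_iW_i^3\le Cw_n^2$. Therefore
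$$v_n^{-3}\sum_iW_i^3=O_{\mathbb P}(w_n^{1/2})=o_{\mathbb P}(1),$$
because $w_n\le n^{-(d-1)/(d+1)}$. The Berry–Esseen inequality, applied conditionally on the source covariates, yields $S_h/v_n\leadsto\mathcal N(0,1)$.

The condition on $k$ says that $nt^{(2\alpha+2)/(d+1)}\to0$. By Proposition 3, it implies $\mathbb EB_h^2=o(w_n)$. It also implies $t\to0$, so $1/m=o(w_n)$. By (2), the first term of (1) is negligible as well.

Finally, given the source sample, $(m\hat W_i)_i$ is multinomial with probabilities $(W_i)_i$. Hence $\mathbb E\sum_i(\hat W_i-W_i)^2\le1/m$. By the triangle inequality, the denominator in the theorem differs from $v_n$ by $O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(v_n)$. Slutsky's lemma completes the proof. ∎
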